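\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\cN}{\mathcal N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Xin}{X_{\mathrm{in}}}
\newcommand{\Xout}{X_{\mathrm{out}}}
\newcommand{\tol}{\rightsquigarrow}

\begin{document}

\title[Determinantal point processes at a Landau level]{Bochner-Schr\"odinger determinantal point processes with variance of maximal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the determinantal point process given by a spectral projection of the operator $H_p=\frac1p\Delta^{L^p}+V$ on a compact symplectic manifold of dimension $2n$. Kordyukov proved that smooth linear statistics have variance $O(p^{n-1})$ if the endpoints of the spectral interval are not local Landau levels. We show that without this assumption the trivial bound $O(p^n)$ is attained. The example is an explicit smooth potential on $(S^2)^n$, independent of $p$, with one endpoint at the unperturbed lowest Landau level. Outside the support of the potential, the limiting density is of Fermi-Dirac type and the fluctuations are Gaussian with a non-local covariance. If the endpoints are local Landau levels only on a null set, the variance is $o(p^n)$, and we show that this estimate admits no rate.
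\end{abstract}

\maketitle

\section{Introduction}

\subsection{General setting}
Let $X$ be a compact Riemannian manifold of dimension $2n$ and $L$ a Hermitian line bundle with a connection whose curvature is non-degenerate. For $V\in C^\infty(X,\RR)$, the Bochner-Schr\"odinger operator on sections of $L^p$ is
\[
H_p=\frac1p\Delta^{L^p}+V.
\]
If $\pm ia_j(x)$, $a_j(x)>0$, are the eigenvalues of the magnetic field $\mathbf B=iR^L$ at $x$, the local Landau levels are
\[
\Lambda_{\mathbf k}(x)=\sum_{j=1}^n(2k_j+1)a_j(x)+V(x),\quad \mathbf k\in\ZZ_+^n.
\]
They form a set $\Sigma_x$, and we put $\Sigma=\bigcup_x\Sigma_x$. The spectral projection $P_{p,I}$ of $H_p$ on a bounded interval $I=(\alpha,\beta)$ defines a determinantal point process with $N_p=\Tr P_{p,I}=O(p^n)$ points. Let $\cN_p[f]$ be the sum of the values of a real function $f$ at these points.

Kordyukov \cite{Kor26} studied this process for $\alpha,\beta\notin\Sigma$. He proved a law of large numbers, a central limit theorem, and an asymptotic formula for the variance which gives
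\begin{equation}\label{eq:gap}
\VV[\cN_p[f]]=O(p^{n-1}),\quad f\in C^1(X).
\end{equation}
Arbitrary intervals are left open in \cite[Section 1.3]{Kor26}, where a droplet and a contribution from its boundary are anticipated. We determine how much of \eqref{eq:gap} can survive in that generality.

In our examples, $X=(S^2)^n$ is a product of unit spheres, and $L$ is the exterior product of the homogeneous line bundles of degree one. Let $\mu$ be the normalized volume and $z=|z|e^{i\phi}$ the stereographic coordinate on the first factor. We take
\begin{equation}\label{eq:setting}
V=V(z),\qquad |V|\le\tfrac14,\qquad I=\left(\tfrac{n-1}2,\tfrac n2\right).
\end{equation}
Here $\Lambda_{\mathbf k}=|\mathbf k|+\frac n2+V$. Thus $\alpha\notin\Sigma$, and $\beta\in\Sigma_x$ exactly when $V(x)=0$.

\subsection{Statement of the main results}
Fix $r>0$ and $\theta\in(0,\pi)$. Let $\chi\geq0$ be a smooth function on $S^2$ which depends only on $|z|$ and is positive exactly for $|z|<r$. Consider
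\begin{equation}\label{eq:V}
V=\chi(z)\,(\re z-r\cos\theta).
\end{equation}
Both $r$ and the amplitude of $\chi$ may be arbitrarily small. Set $\Xin=\{|z|<r\}$ and $\Xout=\{r<|z|<\infty\}$. On $\Xin$, let $\rho$ be the indicator function of $\{V<0\}$. On $\Xout$, let
\begin{equation}\label{eq:rho}
\rho=\int_{\{t\in\RR\,:\,\cos(\phi+t)<\cos\theta\}}\frac{dt}{4T\cosh^2(t/2T)},\qquad T=\frac1\pi\log\frac{|z|}r.
\end{equation}
This is the indicator function of an arc, smoothed by the Fermi-Dirac distribution at temperature $T$. In particular, $0<\rho<1$ on $\Xout$. Let $\mathsf R$ denote the rotation $z\mapsto e^{2i\theta}z$ of the first factor.

\begin{thm}\label{th:main}
Assume \eqref{eq:setting} and \eqref{eq:V}, with $\theta/\pi$ irrational. There are functions $\gamma_m(z)\ge0$ on $\Xout$, $m\in\ZZ\setminus\{0\}$, which depend only on $r,\theta$ and satisfy $\sum_{m\ne0}\gamma_m=\rho(1-\rho)$, such that for every real $f\in L^\infty(X)$, as $p\to\infty$,
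\begin{align}
p^{-n}\,\EE[\cN_p[f]]&\to\int_Xf\rho\,d\mu,\label{eq:E}\\
p^{-n}\,\VV[\cN_p[f]]&\to\sigma^2(f):=\frac12\sum_{m\ne0}\int_{\Xout}\gamma_m\,(f-f\circ\mathsf R^m)^2\,d\mu.\label{eq:Var}
\end{align}
We have $\sigma^2(f)>0$ unless $f$ agrees almost everywhere on $\Xout$ with a function independent of $\phi$. Moreover, $p^{-n/2}(\cN_p[f]-\EE[\cN_p[f]])$ converges in distribution to $N(0,\sigma^2(f))$.
\end{thm}

One always has $\VV[\cN_p[f]]\le\|f\|_\infty^2N_p$. So the order in \eqref{eq:Var} is the largest possible, and it is the order for independent points.

For general $X$, if $\{x:\Sigma_x\cap\{\alpha,\beta\}\neq\emptyset\}$ is a null set, then $\VV[\cN_p[f]]=o(p^n)$ for smooth $f$ (Proposition~\ref{p:null}). Nothing better is true, even for a round droplet with a single degenerate boundary point.

\begin{thm}\label{th:rate}
Let $\varepsilon_p\to0$ and $f=2\re z/(1+|z|^2)$. There is a smooth potential as in \eqref{eq:setting} such that
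\[
\VV[\cN_p[f]]\ge\varepsilon_p\,p^n\quad\text{for infinitely many }p.
\]
As a function on $S^2$, it vanishes exactly on a circle, and $dV\neq0$ at all points of this circle but one.
\end{thm}

A simpler construction shows that the law of large numbers does not extend to arbitrary intervals either.

\begin{thm}\label{th:LLN}
For every $\varepsilon>0$ there are a smooth potential as in \eqref{eq:setting} and an open set $\Omega\subset X$ with smooth boundary such that, with probability tending to one, $\cN_p[1_\Omega]/N_p<\varepsilon$ along one sequence of $p$ and $\cN_p[1_\Omega]/N_p>1-\varepsilon$ along another.
\end{thm}

\subsection{Discussion and related works}
The order $p^{n-1}$ in \eqref{eq:gap} was found by Berman \cite{Berman18} for holomorphic sections. The application of the processes of \cite{Kor26} to numerical integration is given in \cite{Kor26b}. Droplets with boundary were treated by Ioos \cite{Ioos} under a circle symmetry, and by Deleporte and Lambert \cite{DL25} for Berezin-Toeplitz operators on $\mathbb C$. In these works the boundary changes the constant in \eqref{eq:gap}, but not the order. We know of no earlier example of a fixed Bochner-Schr\"odinger operator with variance of order $p^n$.

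The mechanism is the following. States of the lowest Landau level located in $\Xout$ feel $V$ only through their exponentially small tails. These tails decide which states lie below $\beta$. Near each circle $|z|=\mathrm{const}$, they produce a Jacobi matrix with entries in geometric progression. This matrix has a circle of self-adjoint extensions. We do not determine which extension occurs. Raising the angular momentum by one rotates its parameter by $2\theta$, so only the average over all extensions matters, and this average can be computed.

Several ingredients have predecessors. The splitting of Landau levels by compactly supported potentials was studied by Raikov and Warzel \cite{RW02} and, for variable sign, by Pushnitski and Rozenblum \cite{PR11}. Oscillating radial symbols, as in Theorem~\ref{th:LLN}, appear in \cite{Roz11}. These papers concern eigenvalues, whereas we need the spectral projection. Fermionic chains with exponentially decreasing couplings are known in physics as rainbow chains. Their extensive entanglement and effective temperature were observed in \cite{VRL10,RRS15}. Related doubly infinite Jacobi matrices are analyzed in \cite{CK06}, and averaging over boundary conditions is a classical device, see for instance \cite{SW86}.

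Section~\ref{s2} collects general facts on the variance. Section~\ref{s3} is devoted to the Jacobi matrix, and Section~\ref{s4} shows that it describes $P_{p,I}$. The theorems are proved in Section~\ref{s5}. Section~\ref{s6} gives consequences of \eqref{eq:Var}.

\section{Determinantal point processes}\label{s2}
For the process defined by an orthogonal projection $P$ of finite rank and a bounded real function $f$, we have (see \cite[Section 2]{Kor26})
\begin{equation}\label{eq:dpp}
\EE[\cN[f]]=\Tr fP,\qquad
\VV[\cN[f]]=\Tr(f^2P-fPfP)=\tfrac12\|[f,P]\|_{\HS}^2\le\|fP\|_{\HS}^2.
\end{equation}
We use the following case of \cite[Theorem 1]{Sosh02}. Consider a sequence of such processes on $X$ and a fixed bounded $f$. If $\VV[\cN[f]]\to\infty$ and $\EE[\cN[|f|]]=O(\VV[\cN[f]])$, then $\cN[f]$, centered and divided by its standard deviation, converges in distribution to $N(0,1)$.

\begin{prop}\label{p:null}
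If $\{x:\Sigma_x\cap\{\alpha,\beta\}\neq\emptyset\}$ has measure zero, then $\VV[\cN_p[f]]=o(p^n)$ for all $f\in C^\infty(X,\RR)$.
\end{prop}

\begin{proof}
By \cite[Theorem 0.6]{Dem85}, the eigenvalue counting measure of $H_p$, divided by $p^n$, converges vaguely to the sum of the images of $\mathbf B^n/((2\pi)^nn!)$ under the maps $\Lambda_{\mathbf k}$. The limit has no atoms at $\alpha,\beta$. So, given $\varepsilon>0$, there is $h\in C_c^\infty(\RR)$ with $\|P_{p,I}-h(H_p)\|_{\HS}^2\le\varepsilon p^n$ for large $p$.

Since $\|[H_p,f](H_p\pm i)^{-1}\|=O(p^{-1/2})$, the Stone-Weierstrass theorem gives $\|[f,h(H_p)]\|\to0$. This commutator has rank $O(p^n)$, and the claim follows from \eqref{eq:dpp}.
\end{proof}

\section{The model operator}\label{s3}
We identify $\ell^2=\ell^2(\ZZ)$ with $L^2(S^1,d\phi/2\pi)$, so that the standard basis is $\delta_j=w^j$, where $w=e^{i\phi}$. Let $U$ be the multiplication by $w$, and put $\xi=e^{i\theta}$. For $q=e^{-2\pi T}\in(0,1)$, define
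\[
(J\psi)_j=\tfrac12q^{j+1/2}\psi_{j+1}+\tfrac12q^{j-1/2}\psi_{j-1}-q^j\cos\theta\,\psi_j
\]
on $\mathcal D=\{\psi\in\ell^2:J\psi\in\ell^2\}$. This operator is closed, and $JU=qUJ$. The formal solutions of $J\psi=0$ are the combinations of $q^{-j/2}\xi^{\pm j}$. Hence
\begin{equation}\label{eq:ker}
\ker J=\{0\}.
\end{equation}

For $\psi\in\mathcal D$, the sequence $y_j=q^{j/2}\psi_j$ satisfies
\[
\tfrac12(y_{j+1}+y_{j-1})-\cos\theta\,y_j=q^{-j/2}(J\psi)_j.
\]
The right-hand side decays exponentially as $j\to-\infty$. Variation of constants gives
\begin{equation}\label{eq:bv}
y_j=\xi^j\Gamma_+\psi+\xi^{-j}\Gamma_-\psi+o(1)\ \ (j\to-\infty),\qquad
\sup_{j\le0}|y_j|\le C(\|\psi\|+\|J\psi\|).
\end{equation}
The linear functionals $\Gamma_\pm$ are combinations of $\psi_0$, $\psi_1$ and $(J\psi)_j$, $j\le0$, with exponentially decaying coefficients that depend continuously on $q$. Summation by parts gives
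\begin{equation}\label{eq:green}
\im\langle J\psi,\psi\rangle=\tfrac12\lim_{j\to-\infty}\im(y_{j-1}\bar y_j)=\tfrac12\sin\theta\,(|\Gamma_-\psi|^2-|\Gamma_+\psi|^2).
\end{equation}
For $|\omega|=1$, let $J_\omega$ be the restriction of $J$ to $\{\Gamma_+\psi=\omega\Gamma_-\psi\}$. We write $d\omega$ for the uniform probability measure on the circle.

\begin{prop}\label{p:model}
The operators $J_\omega$ are self-adjoint. The projections $\mathcal P_\omega=1_{(-\infty,0)}(J_\omega)$ are strongly continuous in $(q,\omega)$ and satisfy
\begin{equation}\label{eq:cov}
U^*\mathcal P_\omega U=\mathcal P_{\xi^2\omega}.
\end{equation}
Their average $\int\mathcal P_\omega\,d\omega$ is the multiplication by the function $\rho(\phi)$ given by the integral in \eqref{eq:rho}.
\end{prop}

\begin{proof}
We first diagonalize a non-self-adjoint restriction of $J$. The function
\[
g(w)=\prod_{l=0}^\infty\frac{1-\xi q^{l+1/2}w}{1-\xi q^{l+1/2}w^{-1}}
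\]
is holomorphic for $|w|>q^{1/2}$ and has no zeros on $|w|=1$. It satisfies
\[
\left(\tfrac12q^{1/2}w+\tfrac12q^{-1/2}w^{-1}-\cos\theta\right)g(qw)=-\tfrac12\bar\xi\,g(w),
\]
because the first factor equals $-\frac12\bar\xi(1-\xi q^{1/2}w)(1-\xi q^{-1/2}w^{-1})$. Comparing Laurent coefficients in $|w|>q^{-1/2}$, we get
\[
J(gw^m)=\lambda_m\,gw^m,\qquad\lambda_m=-\tfrac12\bar\xi q^m,\quad m\in\ZZ.
\]
The outermost pole of $g$ is the simple pole $\xi q^{1/2}$. Therefore $\Gamma_+(gw^m)=0$ and $\Gamma_-g\ne0$.

The $\lambda_m$ lie on a ray in the upper half-plane. For $\im\zeta\le0$, $\zeta\neq0$, we can thus define the bounded operator
\[
R_0(\zeta)=g\,\operatorname{diag}\big((\lambda_m-\zeta)^{-1}\big)\,g^{-1}.
\]
The identities $(J-\zeta)R_0(\zeta)=1$ and $\Gamma_+R_0(\zeta)=0$ hold on the vectors $gw^m$, and hence on $\ell^2$.

Let $\im\zeta<0$. Conjugating the coefficients of $g$ gives $\tilde g$ with $J\tilde g=\bar\lambda_0\tilde g$ and $\Gamma_+\tilde g\ne0$. Then $\psi_\zeta=\tilde g-(\bar\lambda_0-\zeta)R_0(\zeta)\tilde g$ is a non-zero solution of $J\psi=\zeta\psi$. By \eqref{eq:green}, $|\Gamma_-\psi_\zeta|<|\Gamma_+\psi_\zeta|$. Consequently,
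\begin{equation}\label{eq:krein}
R_\omega(\zeta)v=R_0(\zeta)v+\frac{\omega\,\Gamma_-R_0(\zeta)v}{\Gamma_+\psi_\zeta-\omega\Gamma_-\psi_\zeta}\,\psi_\zeta
\end{equation}
is holomorphic in $\omega$ near the closed unit disc. For $|\omega|=1$ it is a right inverse of $J_\omega-\zeta$.

The operator $J_\omega$ is symmetric by \eqref{eq:green} and commutes with the conjugation of coefficients. So it is self-adjoint, with resolvent \eqref{eq:krein}. This resolvent is strongly continuous in $(q,\omega)$, and by \eqref{eq:ker} so is $\mathcal P_\omega$. Since $\Gamma_\pm U=q^{1/2}\xi^{\mp1}\Gamma_\pm$, we have $U^*J_\omega U=qJ_{\xi^2\omega}$, which gives \eqref{eq:cov}.

By the mean value property, $\int(J_\omega-\zeta)^{-1}d\omega=R_0(\zeta)$. For finitely supported $v$, the Stieltjes inversion formula now yields
\begin{align*}
\int\langle\mathcal P_\omega v,v\rangle\,d\omega
&=-\frac1\pi\lim_{\epsilon\to0}\im\int_{-1/\epsilon}^{-\epsilon}\langle R_0(\lambda)v,v\rangle\,d\lambda\\
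&=\frac1\pi\lim_{\epsilon\to0}\im\big\langle g\operatorname{diag}\big(\log(\lambda_m+\epsilon)-\log(1+\epsilon\lambda_m)\big)g^{-1}v,v\big\rangle.
\end{align*}
The diagonal entries are $O(1+|m|)$ uniformly in $\epsilon\le1$, and the coefficients of $g^{-1}v$ decay exponentially. So we may replace the entries by their limits
\[
\log\lambda_m=-\log2+i(\pi-\theta)-2\pi Tm.
\]
Since $g\operatorname{diag}(m)g^{-1}=\operatorname{diag}(m)-wg'/g$, the average of $\mathcal P_\omega$ is the multiplication by
\begin{equation}\label{eq:fourier}
1-\frac\theta\pi+2T\im\frac{wg'}g=1-\frac\theta\pi-2T\sum_{j=1}^\infty\frac{\sin j\theta\,\cos j\phi}{\sinh\pi Tj}.
\end{equation}
This is the Fourier series of $1_{\{\cos\phi<\cos\theta\}}$ with the $j$th term multiplied by $\pi Tj/\sinh\pi Tj$. The multiplier is the Fourier transform of the density in \eqref{eq:rho}.
\end{proof}

\begin{prop}\label{p:gamma}
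There are real-analytic functions $\gamma_m\ge0$ on $S^1$, $m\ne0$, jointly continuous in $(q,\phi)$, with $\sum_{m\neq0}\gamma_m=\rho(1-\rho)$, such that for real $f\in L^\infty(S^1)$
\[
\int\|[f,\mathcal P_\omega]\delta_0\|^2d\omega=\sum_{m\ne0}\int_0^{2\pi}\gamma_m(\phi)\,(f(\phi)-f(\phi+2m\theta))^2\frac{d\phi}{2\pi}\le4\|f\|_{L^2}^2.
\]
\end{prop}

\begin{proof}
Let $F_m=\int\omega^{-m}\mathcal P_\omega\,d\omega$ and $(Sv)(\phi)=v(\phi+2\theta)$. By \eqref{eq:cov}, $F_mS^{-m}$ commutes with $U$. Hence $F_m=\rho_mS^m$, where $\rho_m=F_m\delta_0$ is a function on $S^1$ and $\rho_0=\rho$. Put $\gamma_m=|\rho_m|^2$.

We have $\|J\mathcal P_\omega\delta_0\|\le\|J\delta_0\|$. So \eqref{eq:bv} gives $|\langle\mathcal P_\omega\delta_0,\delta_j\rangle|\le Cq^{|j|/2}$ for $j\le0$, uniformly in $\omega$ and locally uniformly in $q$. By \eqref{eq:cov} and self-adjointness, the same holds for $j>0$. Thus $(\mathcal P_\omega\delta_0)(\phi)$ is continuous in $(q,\omega,\phi)$, and the $\rho_m$ are analytic in $\phi$.

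Since $F_m^*=F_{-m}$, Parseval's identity in $\omega$ gives
\[
\langle\rho v,v\rangle=\int\|\mathcal P_\omega v\|^2d\omega=\sum_m\|F_m^*v\|^2=\sum_m\|\rho_mv\|^2.
\]
Therefore the continuous function $\int|\mathcal P_\omega\delta_0|^2d\omega=\sum_m|\rho_m|^2$ equals $\rho$. This proves the formula for $\sum\gamma_m$ and the bound $\int\|f\mathcal P_\omega\delta_0\|^2d\omega\le\|f\|^2_{L^2}$, which implies the stated inequality. The stated identity is Parseval's identity for $[f,F_m]\delta_0=\rho_m(f-S^mf)$.
\end{proof}

\section{Asymptotic behavior of the spectral projection}\label{s4}
In this section $n=1$. Put $u=|z|^2/(1+|z|^2)$ and $u_0=r^2/(1+r^2)$, so that $d\mu=du\,d\phi/2\pi$. Over $\{z\neq\infty\}$, we trivialize $L^p$ unitarily, with connection $d-ipu\,d\phi$. Let $\mathcal L_k$, $k\in\ZZ$, be the space of sections of the form $\psi(u)e^{ik\phi}$. On $\mathcal L_k$,
\begin{equation}\label{eq:form}
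\langle\Delta^{L^p}\psi,\psi\rangle=\int_0^1\Big(u(1-u)|\psi'|^2+\frac{(k-pu)^2}{4u(1-u)}|\psi|^2\Big)du.
\end{equation}
The operator $D=\frac1p\Delta^{L^p}-\frac12$ has eigenvalues $\nu+\nu(\nu+1)/p$, $\nu\in\ZZ_+$ \cite{WY76}. Its kernel has the orthonormal basis
\[
e_k=\Big[(p+1)\binom pku^k(1-u)^{p-k}\Big]^{1/2}e^{ik\phi},\quad0\le k\le p.
\]
Set $e_k=0$ for other $k$. Note that
\begin{equation}\label{eq:zek}
ze_k=\sqrt{\frac{k+1}{p-k}}\,e_{k+1},\quad 0\le k<p.
\end{equation}
Let $\Pi$ be the projection onto $\ker D$, and put
\[
Q=1-\Pi,\quad A=D+V,\quad P=P_{p,I}=1_{(-\infty,0)}(A),\quad E=1_{(-\infty,1/2)}(A).
\]
Since $|V|\le\frac14$, the min-max principle gives $\Tr E=p+1$.

We consider sequences $(p,k)$ with $p\to\infty$ and $k/p\to s\in(0,1)$. Define $\iota:\ell^2\to L^2(X,L^p)$ by $\iota\delta_j=e_{k+j}$. For uniformly bounded operators $B_p$, we write $B_p\tol B$ if $\|B_p\iota v-\iota Bv\|\to0$ for all $v\in\ell^2$. This relation respects sums and products.

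\begin{lem}\label{l:calc}
Let $B_p,B$ be self-adjoint and $(B_p+i)^{-1}\tol(B+i)^{-1}$. Then $1_\Delta(B_p)\tol1_\Delta(B)$ for every interval $\Delta$ whose endpoints are not eigenvalues of $B$.
\end{lem}

\begin{proof}
The Cayley transforms converge in the sense of $\tol$. They are unitary, so their inverses converge too. Hence $h(B_p)\tol h(B)$ for all $h\in C(\RR\cup\{\infty\})$. Given $v$, it remains to choose continuous $h,h'$ with $|1_\Delta-h|\le h'$ and $\|h'(B)v\|$ arbitrarily small.
\end{proof}

For a function $f$ on $S^2$, let $f_s(\phi)$ be its restriction to the circle $u=s$.

\begin{lem}\label{l:in}
Let $f\in C(S^2)$ and assume \eqref{eq:setting}. Then $f\tol f_s$, $E\tol1$, and
\begin{equation}\label{eq:HS}
\|QE\|_{\HS}^2+\|Qf\Pi\|_{\HS}^2=o(p).
\end{equation}
If $V$ is given by \eqref{eq:V} and $s<u_0$, then $P\tol1_{\{V_s<0\}}$ and $1_{[-1/p,1/p]}(A)\tol0$.
\end{lem}

\begin{proof}
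The measures $|e_k|^2du$ concentrate at $s$, and $\|e^{i\phi}e_k-e_{k+1}\|\to0$ by \eqref{eq:zek}. Approximating $f_s$ by trigonometric polynomials, we get $f\tol f_s$.

As $A\iota=V\iota$, it follows that $(A+i)^{-1}\tol(V_s+i)^{-1}$. Lemma~\ref{l:calc} gives the claims about projections, since for \eqref{eq:V} and $s<u_0$ the function $V_s$ has at most two zeros.

Finally, $\|QE\|_{\HS}^2=\sum_k\|(1-E)e_k\|^2$ because $\Tr E=\Tr\Pi$, and $\|Qf\Pi\|_{\HS}^2=\sum_k\|Qfe_k\|^2$. Dominated convergence gives \eqref{eq:HS}.
\end{proof}

For the rest of the section, $V$ is given by \eqref{eq:V} and $u_0<s<1$. The operators $J$ and $\mathcal P_\omega$ are taken with
\[
q=r^2(1-s)/s.
\]
This equals $r^2/|z|^2$ on the circle $u=s$, in agreement with the value of $T$ in \eqref{eq:rho}. Put
\[
b_k=r\langle\chi e_k,e_k\rangle,\qquad Z_\delta=\{k:u_0+\delta\le k/p\le1-\delta\}.
\]

The function $|e_k|$ increases on $[0,k/p]$, and $\frac1p\log|e_k|^2$ converges to $s\log\frac us+(1-s)\log\frac{1-u}{1-s}$ locally uniformly on $(0,1)$. The limit is negative and strictly increasing on $(0,u_0]$. Since $\chi>0$ on $[0,u_0)$, the probability measures $rb_k^{-1}\chi|e_k|^2du$ concentrate at $u_0$. By \eqref{eq:zek}, for fixed $j,l$,
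\begin{equation}\label{eq:entries}
b_{k+1}/b_k\to q,\qquad b_k^{-1}\langle Ve_{k+j},e_{k+l}\rangle\to\langle J\delta_j,\delta_l\rangle.
\end{equation}
These facts hold for all sequences $(p,k)$. So for each $\delta>0$ there are $c,C>0$ such that, for large $p$ and $k\in Z_\delta$,
\begin{equation}\label{eq:b}
e^{-Cp}\le b_k\le e^{-cp},\qquad e^{-C}\le b_{k+1}/b_k\le e^{-c}.
\end{equation}

The next lemma shows that the higher Landau levels are negligible even at the exponentially small scale $b_k$.

\begin{lem}\label{l:eq}
Let $\zeta\notin\RR$ and $l\in\ZZ$. Every weak limit point $\psi\in\ell^2$ of the sequence $\iota^*(b_k^{-1}A-\zeta)^{-1}e_{k+l}$ satisfies $(J-\zeta)\psi=\delta_l$.
\end{lem}

\begin{proof}
The sections $\Psi=(b_k^{-1}A-\zeta)^{-1}e_{k+l}$ are bounded in $L^2$ and solve
\begin{equation}\label{eq:Psi}
(D+V-b_k\zeta)\Psi=b_ke_{k+l}.
\end{equation}
Write $\Psi=\sum_j(c_je_j+\eta_j)$ with $\eta_j\in Q\mathcal L_j$, and put $t_j=\|1_{\Xin}\eta_j\|$. Choose $\delta>0$ such that, with $m=\lfloor\delta p\rfloor$, all $j$ with $|j-k|\le m$ lie in $Z_\delta$ for large $p$.

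For these $j$, \eqref{eq:form} gives $D+\frac12\ge\delta^2p\,1_{\Xin}$ on $\mathcal L_j$. Also, $\|(D+\frac12)(D-b_k\zeta)^{-1}Q\|\le3$ once $|b_k\zeta|\le\frac12$. Hence, on $\mathcal L_j$,
\[
\|1_{\Xin}(D-b_k\zeta)^{-1}Q\,1_{\Xin}\|\le3/(\delta^2p).
\]
By \eqref{eq:Psi}, $\eta_j$ is the $\mathcal L_j$-component of $-(D-b_k\zeta)^{-1}QV\Psi$. The potential is supported in the closure of $\Xin$ and changes the index $j$ by at most one. Since $\|Ve_j\|\le Cb_j^{1/2}$, we obtain
\[
t_j\le\frac Cp\max_{|i-j|\le1}\big(b_i^{1/2}+t_i\big),\quad|j-k|<m.
\]

By \eqref{eq:b}, there is $K>1$, independent of $p$, with $b_j^{1/2}\le K^{|j-k|}b_k^{1/2}$ for $|j-k|\le m$ and $K^{-m}\le b_k^{1/2}/p$. Let $Y=\max_{|j-k|\le m}K^{-|j-k|}t_j$. Using the last display for $|j-k|<m$ and $t_j\le\|\Psi\|$ for $|j-k|=m$, we find
\[
Y\le C'p^{-1}(b_k^{1/2}+Y).
\]
Thus $Y=O(b_k^{1/2}/p)$, and $\langle VQ\Psi,e_{k+j}\rangle=O(b_k/p)$ for each fixed $j$. Now pair \eqref{eq:Psi} with $e_{k+j}$, divide by $b_k$ and use \eqref{eq:entries}.
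\end{proof}

For $K>1$, let $E_k^K$ be the spectral projection of $A$ on $\{b_k/K\le|\lambda|\le Kb_k\}$.

\begin{lem}\label{l:conc}
For each $\delta>0$,
\[
\epsilon(\delta,K):=\limsup_{p\to\infty}\max_{k\in Z_\delta}\|(1-E_k^K)e_k\|\to0\quad\text{as }K\to\infty.
\]
\end{lem}

\begin{proof}
Take a sequence with $k/p\to s\in(u_0,1)$ along which the spectral measures of $b_k^{-1}A$ at $e_k$ converge to a measure $\nu$ on $[-\infty,\infty]$. It suffices to show that $\nu(\RR)=1$ and $\nu(\{0\})=0$.

For $t>0$, Lemma~\ref{l:eq} provides $\psi^t\in\ell^2$ with
\[
(J-it)\psi^t=\delta_0,\qquad\|\psi^t\|\le1/t,\qquad\psi^t_0=\int_\RR\frac{d\nu(\lambda)}{\lambda-it}.
\]
As $t\to\infty$, we have $-it\psi_0^t=1-(J\psi^t)_0\to1$, so $\nu(\RR)=1$. As $t\to0$, any weak limit point $\psi$ of $-it\psi^t$ satisfies $J\psi=0$ and $\psi_0=\nu(\{0\})$. By \eqref{eq:ker}, $\psi=0$.
\end{proof}

Weak limits could still lose mass. A counting argument excludes this for most $k$. Let $\Pi_{k,M}$ be the projection onto the span of the $e_j$ with $|j-k|\le M$. For $k>u_0p$, put
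\[
\tau_k(M)=\sup_{|h|\le1}\|(1-\Pi_{k,M})h(A)e_k\|,
\]
where $h$ runs over Borel functions. For $k\le u_0p$, put $\tau_k(M)=0$.

\begin{lem}\label{l:tight}
We have $\lim_{M\to\infty}\limsup_{p\to\infty}\frac1p\sum_k\tau_k(M)=0$.
\end{lem}

\begin{proof}
Note that $\tau_k(M)\le1$ and
\[
\tau_k(M)\le\|(1-E_k^K)e_k\|+\|(1-\Pi_{k,M})E_k^K\|_{\HS}.
\]
By Lemma~\ref{l:conc} and the Cauchy-Schwarz inequality, it suffices to fix $\delta,K$ and prove that the same double limit vanishes for
\begin{equation}\label{eq:count}
\frac1p\sum_{k\in Z_\delta}\|(1-\Pi_{k,M})E_k^K\|_{\HS}^2
=\frac1p\sum_{k\in Z_\delta}\Tr QE_k^K+\frac1p\sum_{j=0}^p\sum_{\substack{k\in Z_\delta\\|k-j|>M}}\|E_k^Ke_j\|^2.
\end{equation}
By \eqref{eq:b}, for large $p$ we have $\sum_{k\in Z_\delta}E_k^K\le C_01_{[-1/p,1/p]}(A)$ with $C_0=C_0(\delta,K)$. So each inner sum is at most $C_0$. By Lemma~\ref{l:in}, the first term and the contribution of $j<u_0p$ tend to zero.

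Let $\delta'<\delta$ and $K'>1$. If $M$ is large, \eqref{eq:b} gives $E_k^KE_j^{K'}=0$ for all $j,k\in Z_{\delta'}$ with $|k-j|>M$. For $j\in Z_{\delta'}$, the inner sum is then at most $C_0\|(1-E_j^{K'})e_j\|^2$. The upper limit of \eqref{eq:count} is therefore at most $C_0(2\delta'+\epsilon(\delta',K')^2)$, which can be made arbitrarily small.
\end{proof}

\begin{prop}\label{p:limit}
For each $\varepsilon>0$ there are measurable sets $G_p\subset(u_0,1)$, with complements of length at most $\varepsilon$, having the following property. Fix $s$ and put $k=\lfloor ps\rfloor$. Every sequence $p\to\infty$ with $s\in G_p$ has a subsequence along which $P\tol\mathcal P_\omega$ for some $|\omega|=1$.
\end{prop}

\begin{proof}
Let $\Theta_p(s,M)=\sum_j2^{-|j|}\tau_{\lfloor ps\rfloor+j}(M)$. By Lemma~\ref{l:tight}, we can choose $M_l\to\infty$ and then $l(p)\to\infty$ such that
\[
\int_{u_0}^1\Theta_p(s,M_l)\,ds\le\varepsilon4^{-l},\quad1\le l\le l(p).
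\]
Let $G_p$ be the set where $\Theta_p(s,M_l)\le2^{-l}$ for all $1\le l\le l(p)$. Markov's inequality bounds its complement.

Along a subsequence, $\iota^*(b_k^{-1}A+i)^{-1}\iota$ converges weakly to an operator $R$. For fixed $j,l$ we eventually have $\tau_{k+j}(M_l)\le2^{|j|-l}$. Hence $(b_k^{-1}A+i)^{-1}\tol R$. By Lemma~\ref{l:eq}, $(J+i)R=1$.

The identity $\im\langle v,Rv\rangle=\|Rv\|^2$ holds for the resolvents $(b_k^{-1}A+i)^{-1}$ and passes to the limit. It says that $\im\langle JRv,Rv\rangle=0$. By \eqref{eq:green}, the linear functionals $\Gamma_+R$ and $\Gamma_-R$ have equal moduli, so $\Gamma_+R=\omega\Gamma_-R$ for some $|\omega|=1$. Thus $R=(J_\omega+i)^{-1}$. Lemma~\ref{l:calc} and \eqref{eq:ker} complete the proof.
\end{proof}

\section{Proofs of the main results}\label{s5}

\begin{proof}[Proof of Theorem~\ref{th:main}]
First let $n=1$ and let $f$ be continuous. By \eqref{eq:HS} and $P\le E$, both $\Tr fPQ$ and $\|[f,P]Q\|_{\HS}^2$ are $o(p)$. So, up to $o(p)$, the expectation and the variance are equal to $\sum_kd_k$, where, respectively,
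\[
d_k=\langle fPe_k,e_k\rangle\quad\text{or}\quad d_k=\tfrac12\|[f,P]e_k\|^2.
\]
These numbers are uniformly bounded, and $\frac1p\sum_kd_k=\int_0^1d_{\lfloor ps\rfloor}ds+O(1/p)$. For $s<u_0$, Lemma~\ref{l:in} shows that the integrand tends to $\int f_s\rho_s\,d\phi/2\pi$ in the first case and to $0$ in the second.

For $s>u_0$, define, respectively,
\[
\Phi(s,\omega)=\langle f_s\mathcal P_\omega\delta_0,\delta_0\rangle\quad\text{or}\quad\Phi(s,\omega)=\tfrac12\|[f_s,\mathcal P_\omega]\delta_0\|^2.
\]
This function is bounded and continuous. Put $\bar\Phi(s)=\int\Phi(s,\omega)\,d\omega$. Since $\theta/\pi$ is irrational, Weyl's equidistribution theorem gives
\[
\epsilon_M(s):=\max_\omega\Big|\frac1M\sum_{j=0}^{M-1}\Phi(s,\xi^{2j}\omega)-\bar\Phi(s)\Big|\to0,\quad M\to\infty.
\]
If $P\tol\mathcal P_\omega$, then $d_{k+j}\to\Phi(s,\xi^{2j}\omega)$, by \eqref{eq:cov} and because $f_s$ commutes with $U$. Proposition~\ref{p:limit} therefore implies, for each $s$,
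\[
\limsup_{p\to\infty}1_{G_p}(s)\Big|\frac1M\sum_{j=0}^{M-1}d_{\lfloor ps\rfloor+j}-\bar\Phi(s)\Big|\le\epsilon_M(s).
\]
Averaging over $j$ changes the integral in $s$ by $O(M/p)$. By Fatou's lemma,
\[
\limsup_{p\to\infty}\Big|\int_{u_0}^1\big(d_{\lfloor ps\rfloor}-\bar\Phi(s)\big)ds\Big|\le C\varepsilon+\int_{u_0}^1\epsilon_M(s)\,ds.
\]
Let $M\to\infty$ and $\varepsilon\to0$. Propositions~\ref{p:model} and~\ref{p:gamma} evaluate $\bar\Phi$ and give \eqref{eq:E} and \eqref{eq:Var}.

For general $n$, we have $P_{p,I}=P\otimes\Pi^{\otimes(n-1)}$, because $A\ge-\frac14$ and the non-zero eigenvalues of $D$ exceed $1$. For continuous $h,h'$ on $S^2$, the identity $\sum_k|e_k|^2=p+1$ and \eqref{eq:HS} show that $p^{-1}\Tr hh'\Pi$ and $p^{-1}\Tr h\Pi h'\Pi$ both tend to $\int hh'd\mu$. By \eqref{eq:dpp} and polarization, \eqref{eq:E} and \eqref{eq:Var} follow for finite sums of products of continuous functions of the factors.

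Such sums are dense in $L^2(\mu)$. For every bounded $f$, \eqref{eq:HS} gives
\[
\limsup_{p\to\infty}p^{-n}\|fP_{p,I}\|_{\HS}^2\le\|f\|_{L^2(\mu)}^2,
\]
and Proposition~\ref{p:gamma} gives $\sigma^2(f)\le2\|f\|^2_{L^2(\mu)}$. The standard deviation and $\sigma$ are seminorms in $f$. So \eqref{eq:dpp} extends both limits to $L^\infty(X)$.

On each circle $|z|=\mathrm{const}>r$ we have $\sum\gamma_m>0$. Hence some $\gamma_m$, being analytic, has only finitely many zeros there. If $\sigma(f)=0$, then on almost every orbit of the rotations in $\Xout$ the function $f$ is invariant under an irrational rotation. It is thus almost everywhere constant on that orbit.

The central limit theorem follows from Soshnikov's theorem in Section~\ref{s2} if $\sigma(f)>0$, and from Chebyshev's inequality otherwise.
\end{proof}

For functions of $z$ alone, passing from $n=1$ to general $n$ multiplies $N_p$, the expectation and the variance by $(p+1)^{n-1}$. So we take $n=1$ in the two remaining proofs.

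\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $V$ be as in Theorem~\ref{th:main}; then $\sigma(f)>0$. Lemmas~\ref{l:in} and~\ref{l:conc} give
\[
\dim\ker A=\sum_k\|1_{\{0\}}(A)e_k\|^2+o(p)=o(p).
\]
Fix $p$ and let $V'\to V$ uniformly. The projection for $V'$ is the sum of a projection converging to $P$ and a projection of rank at most $\dim\ker A$. By \eqref{eq:dpp} and \eqref{eq:Var}, for every large $p$ there is thus $\eta>0$ such that all potentials with $\|V'-V\|_\infty\le\eta$ satisfy
\begin{equation}\label{eq:stable}
\VV[\cN_p[f]]\ge\tfrac12\sigma^2(f)\,p\ge\varepsilon_p\,p.
\end{equation}

Take $0<\theta_j\uparrow\pi/2$ with $\theta_j/\pi$ irrational, and put $r_j=1/\cos\theta_j$. Let $\chi_j\ge0$ be smooth, radial and positive exactly for $|z|<r_j$. For small $t_i>0$, the potential
\[
V_j=(\re z-1)\sum_{i=1}^jt_i\chi_i
\]
has the form \eqref{eq:V} with parameters $r_j,\theta_j$. We choose the $t_j$ inductively. Given $V_j$, take $p_j>p_{j-1}$ and $\eta_j$ for which \eqref{eq:stable} holds. Then take $t_{j+1}$ so small that $t_{j+1}\chi_{j+1}$ and $V_{j+1}-V_j$ have $C^j(S^2)$-norms at most $2^{-j}\min(\frac18,\eta_1,\dots,\eta_j)$. We start with $|V_1|\le\frac18$.

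The limit $V$ is smooth, and \eqref{eq:stable} holds for it at every $p_j$. On $\mathbb C$, it equals $\re z-1$ times a smooth positive function, and $V(\infty)=0$. This gives the stated zero set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:LLN}]
Take $\Omega=\{u>u_0\}$ with $0<u_0<\min(\varepsilon,1)$. We use a potential $V=V(u)$. Then $A$ has exactly one eigenvalue below $\frac12$ on each $\mathcal L_k$, $0\le k\le p$. It is negative if $\langle Ve_k,e_k\rangle<0$. It is positive if $\langle(V-2V^2)e_k,e_k\rangle>0$, because for $\eta\in Q\mathcal L_k$
\[
\langle A(ce_k+\eta),ce_k+\eta\rangle\ge|c|^2\langle(V-2V^2)e_k,e_k\rangle+\tfrac14\|\eta\|^2.
\]
Note that $V-2V^2$ has the same sign as $V$.

Let $V=\sum_{j\ge1}(-1)^jt_j\chi_j(u)$, where the non-zero smooth functions $\chi_j\ge0$ are supported in disjoint closed subintervals of $(0,u_0)$, ordered from left to right. For $u<u'<u_0$ and $u_0p\le k\le p$,
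\[
\frac{|e_k(u)|^2}{|e_k(u')|^2}\le\Big(\frac{h(u)}{h(u')}\Big)^p,\qquad h(u)=u^{u_0}(1-u)^{1-u_0},
\]
and $h$ is strictly increasing on $(0,u_0)$. So, for the $j$th partial sum and some large $p=p_j$, both inner products above have the sign $(-1)^j$ for all these $k$. Choose the later $t_i>0$ so small that these finitely many inequalities persist, the series converges in $C^\infty$, and $|V|\le\frac14$.

For $p=p_j$ and $k\ge u_0p$, we then have $Pe_k=Ee_k$ if $j$ is odd and $Pe_k=0$ if $j$ is even. For the other $k$, $Pe_k$ is one of these two vectors. By Lemma~\ref{l:in},
\[
\frac1p\EE[\cN_p[1_\Omega]]=\frac1p\sum_k\|1_\Omega Pe_k\|^2+o(1)
\]
tends to $1-u_0$ along odd $j$ and to $0$ along even $j$. Since $V<0$ on an interval, $cp\le N_p\le p+1$ for large $p$. The variance of $\cN_p[1_\Omega]/N_p$ is at most $1/N_p$, and Chebyshev's inequality completes the proof.
\end{proof}

\section{Some remarks on the formula \eqref{eq:Var}}\label{s6}
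We keep the assumptions of Theorem~\ref{th:main}.

For $\alpha,\beta\notin\Sigma$, the kernel of $P_{p,I}$ is $O(p^ne^{-c\sqrt p\,d(x,y)})$ \cite{Kor22}. In our example, a positive fraction of its mass stays away from the diagonal. Indeed, take a $1$-Lipschitz function $f$ with $\sigma(f)>0$. By \eqref{eq:dpp},
\[
2\VV[\cN_p[f]]\le\epsilon^2N_p+4\|f\|_\infty^2\iint_{d(x,y)>\epsilon}|P_{p,I}(x,y)|^2\,dv_X(x)\,dv_X(y).
\]
For small fixed $\epsilon$, the integral is therefore at least $cp^n$.

The entanglement entropy of a set $\Omega$ is $\Tr h(1_\Omega P_{p,I}1_\Omega)$, where $h(t)=-t\log t-(1-t)\log(1-t)$. Since $h(t)\ge t(1-t)$, it is at least $\VV[\cN_p[1_\Omega]]$, and it is at most $N_p\log2$. So it has the exact order $p^n$ for every small ball $\Omega\subset\Xout$. This volume law contrasts with the area law for the Bergman projection \cite{CE20}, and with its stability for the perturbed Landau Hamiltonian at energies other than the Landau levels \cite{Pf21}.

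Finally, the irrationality of $\theta/\pi$ was not used in Sections~\ref{s3} and~\ref{s4}. For rational $\theta/\pi$, however, the orbit of $\omega$ is finite. Computing the limits would then require identifying the extension in Proposition~\ref{p:limit}, which we have not done.

\end{document}
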